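# Mean square synchronization of networks with uncertain links from the triangle inequality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Diwadkar and Vaidya gave a scalar sufficient condition for the mean square synchronization of networks with random link weights. It applies to identical scalar maps with a nondecreasing Lipschitz nonlinearity, coupled over a connected undirected graph whose weights fluctuate independently in time and without correlation between links. Their proof rests on a stochastic matrix Riccati equation. We prove the same theorem with one triangle inequality. The update splits into a random linear map and a Lipschitz remainder, and the condition says exactly that our bounds on their two gains add up to less than one. The proof is elementary and gives an explicit convergence rate and an explicit bound on the effect of additive noise.

---

Coupled dynamical systems fall into step in settings as different as biological populations and power grids [1, 2]. The master stability function relates the local stability of the synchronous state to the Laplacian spectrum [3]. The connection graph method gives global conditions [4], and it extends to links that switch on and off at random [5].

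For links with general random weights, Diwadkar and Vaidya [6] found a global condition that is a single scalar inequality, whatever the size of the network. Their proof passes to Laplacian eigencoordinates and sets up a Lyapunov drift criterion. It meets that criterion through a stochastic matrix Riccati equation, using a completion of squares from [7]. It then transforms the equation by a result from [8] and specializes the unknown matrix to a multiple of the identity. Their companion paper [9] treats vector states along the same lines, through a stochastic positive real lemma. We know of no other proof of the result.

In this paper we estimate the distance from synchrony directly. No Riccati equation, drift criterion or change of basis is needed, and no result of [6–9] is used.

The ingredients are known. Recentring a slope-restricted nonlinearity is the classical loop transformation [10]. It appears in the supplement of [6], where a scalar surrogate system is interpreted through two separate small gain conditions; their combination is justified there by appeal to the Riccati result. The second moment calculation for the links is also in [6], and Li and Chen [11] use its analogue for linear agents. Wu [12] combines Lipschitz and spectral bounds for deterministic coupled maps, and contraction in a seminorm is developed in [13]. For stochastic contraction see [14, 15]; in particular, Pham [14] handles additive noise by a triangle inequality. Our contribution is the observation that one triangle inequality in $L^2$, taken between the whole random linear part and the recentred nonlinearity, gives the condition of [6] with no loss.

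## Results

### Networks of scalar maps with random link weights

Consider a connected undirected graph on $N\ge2$ nodes. Its edges have nominal weights $\mu_e>0$ and are divided into a deterministic set $\mathcal E_D$ and an uncertain set $\mathcal E_U$. At time $t$, an uncertain edge has weight $\mu_e+\xi_e(t)$. For $e=\{i,j\}$, let $\ell_e\in\mathbb R^N$ have entries $1$ and $-1$ in positions $i$ and $j$, and zeros elsewhere. Define

$$
\mathcal L_D=\sum_{e\in\mathcal E_D}\mu_e\ell_e\ell_e^\top,\qquad
\mathcal L_U=\sum_{e\in\mathcal E_U}\mu_e\ell_e\ell_e^\top,\qquad
\mathcal L_R(t)=\sum_{e\in\mathcal E_U}\xi_e(t)\,\ell_e\ell_e^\top .
$$

The nominal Laplacian $\mathcal L=\mathcal L_D+\mathcal L_U$ has eigenvalues $0=\lambda_1<\lambda_2\le\dots\le\lambda_N$. From a given initial state $x_0\in\mathbb R^N$, the network evolves by

$$
x_{t+1}=\big(aI-g\mathcal L-g\mathcal L_R(t)\big)x_t-\phi(x_t)+v_t, \tag{1}
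$$

where $a\in\mathbb R$, $g>0$, and scalar functions such as $\phi$ act on vectors entry by entry. We assume the following.

- **(A1)** The function $\phi$ is nondecreasing and Lipschitz with constant $2/\delta$, where $\delta>0$.
- **(A2)** For each $t$, the variables $\xi_e(t)$ have mean zero and variances $\sigma_e^2$, and are pairwise uncorrelated. The vector $\xi(t)$ is independent of the past $(\xi(s),v_s)_{s<t}$.
- **(A3)** The additive noise satisfies $E(v_t^k)^2\le\omega^2$ for all $k$ and $t$.

The direction of monotonicity and the independence and correlation conditions are tacit in the statement in [6]. They are used in its proof and spelled out in [9], and examples in the Methods section show that they cannot be dropped. The further assumptions of [6], that $a>0$, that $\phi(0)=0$ and that the additive noise is centred and i.i.d., will not be needed.

We write $|\cdot|$ for the Euclidean norm and $\|X\|=(E|X|^2)^{1/2}$ for the $L^2$ norm of a random vector. The orthogonal projection $\Pi=I-\frac1N\mathbf 1\mathbf 1^\top$ subtracts the node average, so that

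$$
|\Pi x|^2=\frac1N\sum_{i<l}(x^i-x^l)^2 .
$$

**Mean Square Synchronization:** System (1) is mean square synchronizing (MSS) if there are constants $0<\beta<1$ and $K,L<\infty$ such that, for all $x_0$, $t$, $k$ and $j$,

$$
E(x_t^k-x_t^j)^2\le K\beta^tD_0+L\omega^2,\qquad D_0=\sum_{i<l}(x_0^i-x_0^l)^2. \tag{2}
$$

This is the estimate established in [6]. It is displayed there with the first term written as $\bar K\beta^t(x_0^k-x_0^j)^2$, where $\bar K$ depends on the initial differences. To recover that form, take $\bar K=KD_0/(x_0^k-x_0^j)^2$, or $\bar K=K$ if $D_0=0$. The $\bar K$ constructed in [6] has the same denominator. It must be cleared, as in (2), when two nodes start at the same value, because a third node can pull them apart.

**Parameters of the Uncertainty:** Let $\lambda_{N_U}$ be the largest eigenvalue of $\mathcal L_U$, and let $\lambda_{2_D}$ be the second smallest eigenvalue of $\mathcal L_D$. Following [6], put

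$$
\bar\gamma=\max_{e\in\mathcal E_U}\frac{\sigma_e^2}{\mu_e},\qquad
\tau=\frac{\lambda_{N_U}}{\lambda_{N_U}+\lambda_{2_D}},
$$

with $\bar\gamma=0$ if $\mathcal E_U$ is empty. The denominator of $\tau$ is positive because the graph is connected.

We can now state the main result of [6], with explicit constants added.

**Mean Square Synchronization Result:** *Assume (A1)–(A3) for system (1) on a connected undirected graph. Let $a_0=a-1/\delta$, let $\lambda_{\sup}$ maximize $|\lambda+\bar\gamma\tau-a_0/g|$ over $\lambda\in\{\lambda_2,\lambda_N\}$, and define $\alpha_0\ge0$ by*

$$
\alpha_0^2=(a_0-g\lambda_{\sup})^2+2\bar\gamma\tau g^2\lambda_{\sup}.
$$

*Suppose that some $p$ with $0<p<\delta$ satisfies*

$$
\Big(p-\frac1\delta\Big)\Big(\frac1p-\frac1\delta\Big)>\alpha_0^2. \tag{3}
$$

*Then $r:=\alpha_0+1/\delta<1$, and for every $x_0$ and $t$,*

$$
\|\Pi x_t\|\le r^t\,|\Pi x_0|+\frac{\sqrt N\,\omega}{1-r}. \tag{4}
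$$

*In particular, (1) is MSS with $\beta=r^2$, $K=4/N$ and $L=4N/(1-r)^2$.*

The proof is given in the Methods section.

### Interpretation of the condition

**Role of $r$:** If $r<1$, then $\delta>1$ and (3) holds with $p=1$. The hypothesis is therefore equivalent to $r<1$. For $\delta>1$ this is the inequality $\alpha_0^2<(1-1/\delta)^2$, from which the synchronization margin of [6] is defined. The number $r$ bounds the factor by which one step can multiply the root mean square disagreement in the absence of additive noise.

**Impact of Additive Noise:** Divide (4) by $\sqrt N$. The root mean square deviation of the nodes from their average is then asymptotically at most $\omega/(1-r)$. This bound depends on the network only through $r$, and it allows biased or correlated additive noise.

## Discussion

The proof accounts for the shape of the condition. The link fluctuations have mean zero, so they are orthogonal in $L^2$ to the nominal linear update. These two contributions add in squares and produce $\alpha_0$. The nonlinear remainder may point in the same direction as the linear update, so its gain $1/\delta$ is added to $\alpha_0$ itself. Separating all three terms by the triangle inequality would give a more restrictive condition than (3).

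Without link noise, the factor $r$ cannot be improved over the class (A1). Let $\bar\gamma=\omega=0$, and let $x_0$ be an eigenvector of $\mathcal L$ for $\lambda_{\sup}$. Take $\phi=0$ if $a_0\ge g\lambda_{\sup}$, and $\phi(s)=2s/\delta$ otherwise. Then $x_t=(\pm r)^tx_0$. We make no claim of sharpness when $\bar\gamma>0$.

## Methods

### Proof of the Mean Square Synchronization Result

Put

$$
h(s)=\frac s\delta-\phi(s),\qquad A_t=a_0I-g\mathcal L-g\mathcal L_R(t),\qquad y_t=\Pi x_t .
$$

Laplacians are symmetric and annihilate $\mathbf 1$, so $A_t$ commutes with $\Pi$. Hence (1) gives

$$
y_{t+1}=A_ty_t+\Pi h(x_t)+\Pi v_t. \tag{5}
$$

**Gain of the Nonlinearity:** By (A1), the difference quotients of $h$ lie in $[-1/\delta,1/\delta]$. If $m$ is the average of the entries of $x$, then

$$
|\Pi h(x)|=\big|\Pi\big(h(x)-h(m)\mathbf 1\big)\big|\le\frac1\delta\,|x-m\mathbf 1|=\frac1\delta\,|\Pi x|. \tag{6}
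$$

**Gain of the Random Linear Map:** Fix $y\perp\mathbf 1$. Since $(1-\tau)\lambda_{N_U}=\tau\lambda_{2_D}$, we have

$$
(1-\tau)\,y^\top\mathcal L_Uy\le(1-\tau)\lambda_{N_U}|y|^2=\tau\lambda_{2_D}|y|^2\le\tau\,y^\top\mathcal L_Dy ,
$$

that is, $y^\top\mathcal L_Uy\le\tau\,y^\top\mathcal Ly$. The $\xi_e(t)$ are centred and uncorrelated, $|\ell_e|^2=2$, and $\sigma_e^2\le\bar\gamma\mu_e$. Therefore

$$
\begin{aligned}
E|A_ty|^2&=|(a_0I-g\mathcal L)y|^2+2g^2\sum_{e\in\mathcal E_U}\sigma_e^2(\ell_e^\top y)^2\\
&\le y^\top\big[(a_0I-g\mathcal L)^2+2\bar\gamma\tau g^2\mathcal L\big]y\;\le\;\alpha_0^2|y|^2 .
\end{aligned} \tag{7}
$$

For the last step, note that the spectrum of $\mathcal L$ on $\mathbf 1^\perp$ lies in $[\lambda_2,\lambda_N]$. On this interval, the parabola

$$
(a_0-g\lambda)^2+2\bar\gamma\tau g^2\lambda=g^2(\lambda+\bar\gamma\tau-a_0/g)^2+\text{const}
$$

is largest at $\lambda_{\sup}$, where it equals $\alpha_0^2$.

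**Sum of the Gains:** By (A2), $A_t$ is independent of $y_t$, so (7) gives $\|A_ty_t\|\le\alpha_0\|y_t\|$. Apply the triangle inequality to (5), using (6) and (A3):

$$
\|y_{t+1}\|\le\Big(\alpha_0+\frac1\delta\Big)\|y_t\|+\sqrt N\,\omega=r\|y_t\|+\sqrt N\,\omega. \tag{8}
$$

The second factor in (3) is positive, so the first is too. Thus $1/\delta<p<\delta$, and $\delta>1$. Since $p+1/p\ge2$, the left side of (3) is at most $(1-1/\delta)^2$. Hence $\alpha_0<1-1/\delta$, which is $r<1$.

Iterating (8) now gives (4). Finally, $(x_t^k-x_t^j)^2=(y_t^k-y_t^j)^2\le2|y_t|^2$, so

$$
E(x_t^k-x_t^j)^2\le2\|y_t\|^2\le\frac4N\,r^{2t}D_0+\frac{4N}{(1-r)^2}\,\omega^2 .
$$

This is (2), and the proof is complete. ∎

### Why the tacit assumptions are needed

These examples play no part in the proof. Take the complete graph with unit nominal weights, and let every link be uncertain with variance $\sigma^2$. Set $a=1$, $\delta=2$, $g=1/(2N)$ and $\omega=0$, and start with $y_0\ne0$. Then $\alpha_0^2=\sigma^2/(2N)$, so (3) holds with $p=1$ whenever $\sigma^2<N/2$. In each case below, (3) holds and synchronization fails.

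**Decreasing Nonlinearity:** If $\phi(s)=-s$ and $\sigma=0$, then $y_{t+1}=\frac32y_t$.

**Correlated Links:** Let $\phi=0$, and let all links share one fluctuation $\xi(t)$ that is i.i.d. in time. Then $y_{t+1}=\frac12(1-\xi(t))y_t$. For $\sigma^2=4$ and $N=9$, each step multiplies $E|y_t|^2$ by $5/4$.

**Frozen Weights:** Let $\phi=0$ and $N=2$, and let $\xi(t)\equiv\xi$ be one centred Gaussian variable with $0<\sigma^2<1$. Then $y_t=\big(\frac{1-\xi}2\big)^ty_0$. Since $|1-\xi|>4$ with positive probability, $E|y_t|^2\to\infty$.
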